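# Joint Kernel Imputation and Clustering with Given Weights: Approximation on Acyclic Missing Patterns and Hardness with Three Views

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multiple kernel k-means with incomplete kernels (MKKM-IK) chooses a relaxed $k$-column clustering matrix and the missing kernel entries together. Its standard solver has only a local guarantee. This paper asks when the objective, for given kernel weights, can be minimized with a global guarantee in time polynomial in $k$ and in the number $m$ of views. If the missing pattern is γ-acyclic, we compute exactly $k$ columns within a factor $\min\{m,k+1\}$ of the optimum, up to an arbitrarily small additive term. Randomized rounding of a semidefinite program gives the factor $O(\log(2k)\log^2(2m))$. Nothing is assumed about the kernels beyond positive semidefiniteness. The γ-acyclic patterns are exactly those for which the spectra of the fully observed blocks always determine the optimum up to a constant. They include all patterns with two views. With three views, even when each sample misses at most one, approximating the optimum on $n$ samples within $2^{n^\kappa}$ is NP-hard for every constant $\kappa$.

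**Index Terms**—Multiple kernel clustering, incomplete kernels, low-rank approximation, acyclic hypergraphs, hardness of approximation

## 1 Introduction

When a sample lacks a view, one row and one column of a base kernel are unknown. Liu *et al.* [1], [2] proposed to treat these entries as variables of the clustering objective. Their method, MKKM-IK, needs no complete kernel, unlike the imputation method of [3], and it outperforms two-stage methods in their experiments. It is solved by alternating minimization, which gives no bound on the distance from the global optimum.

The known alternatives with guarantees come from weighted low-rank approximation. They either take time exponential in $k$ and $m$ [5] or return more than $k$ columns [6], [7]. Neither suits clustering, where $k$ is prescribed and can be large: several experiments in [1] have $k=102$. *For which missing patterns can imputation and clustering be optimized jointly, efficiently and with a global guarantee?*

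We study the relaxed objective of [1] for given kernel weights. The relevant structure is the inclusion diagram of the intersections of the views' sample sets. We call a pattern *acyclic* when this diagram is a forest. Our results are as follows.

1. Every acyclic pattern admits polynomial-time approximation with exactly $k$ columns, up to an additive term $\varepsilon$ (Theorem 1). The factor is $\min\{m,k+1\}$ deterministically and $O(\log(2k)\log^2(2m))$ with randomization. The $\log k$ term cannot be removed for our relaxation (Proposition 2).
2. The optimum is always within a constant of a sum of eigenvalue tails of fully observed blocks if and only if the pattern is acyclic (Theorem 2).
3. Two views always allow the factor 2, whereas with three views the factor $2^{n^\kappa}$ is NP-hard (Theorem 3). The same hardness holds for a β-acyclic pattern with four views, one of them complete. Thus Theorem 1 fails at the next level of Fagin's acyclicity hierarchy [10], unless P = NP.

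By Lemma 1, these are also results on rank-$k$ principal component analysis with block-wise missing data.

## 2 Related Work

### 2.1 Multiple Kernel k-Means with Incomplete Kernels

Let $s_p\subseteq[n]$ be the nonempty set of samples that have view $p$, and let $K_p^{(cc)}\succeq0$ be their kernel. Every sample has at least one view, and $1\le k\le n$. For given weights $\beta$, the problem of [1, Eq. (7)] is

$$
\begin{aligned}
\mathrm{OPT}=\inf_{H,\{K_p\}}\ &\sum_{p=1}^m\beta_p^2\,\mathrm{Tr}\big(K_p(I-HH^\top)\big)\\
\text{s.t. }\ &H\in\mathbb R^{n\times k},\ H^\top H=I_k,\ K_p\succeq0,\ K_p(s_p,s_p)=K_p^{(cc)}.
\end{aligned}\tag{1}
$$

Let $A_p$ be $\beta_p^2K_p^{(cc)}$ padded with zeros to size $n\times n$. For $T\subseteq[n]$, let $\mathbb R^T$ be the coordinate subspace and $I_T$ its projector. All projectors are orthogonal. Let $\Pi_T$ project onto $\mathbb R^T\cap\ker H^\top$, and put

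$$F(H)=\sum_p\mathrm{Tr}(A_p\Pi_{s_p}).$$

This depends only on the column space of $H$, and it does not increase when that space is enlarged. The next lemma restates the closed-form imputation of [2].

**Lemma 1.** *For fixed $H$, the minimum in (1) over the completions is $F(H)$. If $A_p=\Phi_p\Phi_p^\top$, then $\mathrm{OPT}$ is the infimum, over matrices of rank at most $k$, of the squared error on the observed entries of $[\Phi_1,\dots,\Phi_m]$. Here $\Phi_p$ is observed on the rows $s_p$.*

*Proof.* Factor a weighted completion as $\Psi\Psi^\top$, and let the subscript $c$ denote the rows $s_p$. Its term in (1) is
$$\min_B\|\Psi-HB\|_F^2\ \ge\ \min_B\|\Psi_c-H_cB\|_F^2=\mathrm{Tr}(A_p\Pi_{s_p}).$$
Equality holds when the missing rows of $\Psi$ are those of $HH_c^+\Psi_c$. Minimizing the middle expression over $H$ as well gives the second claim. ∎

### 2.2 Low-Rank Approximation with Missing Entries

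Gillis and Glineur [4] proved NP-hardness for unrestricted patterns and noted that the infimum need not be attained. Razenshteyn, Song and Woodruff [5] obtain the factor $1+\varepsilon$ in time $2^{\mathrm{poly}(mk/\varepsilon)}$ times a polynomial. For monotone patterns, Musco, Musco and Woodruff [6] obtain additive error with rank $k\cdot\mathrm{poly}(\log n/\varepsilon)$. Woodruff and Yasuda [7] obtain relative error with rank $mk$. Semidefinite relaxations of general low-rank problems are developed in [9].

Successive truncation is known to lose a factor of the order of the number of truncation stages for tensor trains [12] and hierarchical matrices [8]. Our factor $h$ below is of that kind, while our other two factors avoid this linear growth. Exact minimum-rank completion of structured patterns goes back to [13].

### 2.3 Acyclic Missing Patterns

Let $\mathcal T$ be the set of nonempty intersections of one or more of the sets $s_p$. Its members are called *nodes*. A node $S$ is a *child* of $T$, and $T$ a *parent* of $S$, if $S\subsetneq T$ with no node in between. The pattern is *acyclic* if the undirected child–parent graph is a forest. Let $h$ be the largest number of nodes in a chain.

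This is Fagin's γ-acyclicity [10]. We use one published fact about it [10], [11]. A pattern is not acyclic exactly when its sample–view incidence graph has an induced cycle of length at least six or an induced *domino*, which is a six-cycle with one chord joining opposite vertices.

Examples of acyclic patterns are all patterns with two views, nested and laminar families $\{s_p\}$, and views that share a common core of samples and are otherwise disjoint. Sequences in which only consecutive views overlap are acyclic too.

**Lemma 2.** *In an acyclic pattern, any two nodes contained in a common node are nested or disjoint. Moreover, $h\le m$ and $|\mathcal T|\le2m-1$.*

*Proof.* If $S,S'\subseteq T$ are incomparable and intersect, then saturated chains from $S\cap S'$ to $T$ through $S$ and through $S'$ are distinct paths. This is impossible in a forest.

The set of views containing a node strictly shrinks along a chain, so $h\le m$. A node that is not some $s_p$ is the intersection of its parents, so it has at least two. Counting edges gives $2(|\mathcal T|-m)\le|\mathcal T|-1$. ∎

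Thus the nodes contained in $T$ form a tree rooted at $T$, in which siblings are disjoint. Acyclicity can be tested in polynomial time, by generating intersections until they are closed or number more than $2m-1$.

## 3 The Proposed Algorithms

Throughout this section the pattern is acyclic.

### 3.1 Formulation of the Relaxation

A *family* $Y=(Y_T)_{T\in\mathcal T}$ consists of symmetric matrices, with $Y_T$ supported on $T\times T$ and regarded as an operator on $\mathbb R^T$. Define

$$Y_T^-=\sum_{S\text{ child of }T}Y_S,\qquad \mathrm{cost}(Y)=\sum_p\mathrm{Tr}(A_pY_{s_p}).$$

The family is *monotone* if $Y_T\succeq Y_T^-$ for all $T$. In particular, its members are then positive semidefinite. Our relaxation is

$$\mathrm{SDP}=\min\{\mathrm{cost}(Y):\ Y\text{ monotone},\ Y_T\preceq I_T,\ \mathrm{Tr}(I_T-Y_T)\le k\ \ \forall T\}.\tag{2}$$

For any $H$, the family $(\Pi_T)$ is feasible, because the children's subspaces are mutually orthogonal and lie in the parent's. Its cost is $F(H)$, so $\mathrm{SDP}\le\mathrm{OPT}$.

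### 3.2 Recovering the Clustering Matrix

Call a monotone family $Z$ *saturated* if each $Z_T$ has at most $k$ eigenvalues below 1 on $\mathbb R^T$.

**Proposition 1.** *From a saturated family $Z$ and $\varepsilon>0$, one can compute $H$ with $H^\top H=I_k$ and $F(H)\le\mathrm{cost}(Z)+\varepsilon$.*

Nothing is lost here, however deep the forest is. The proof uses the extension of nonnegative subspaces of an indefinite form, a classical device that also underlies Hankel-norm approximation [14].

**Lemma 3.** *Let $P\preceq Z$ with $P$ a projector, and suppose that $Z$ has $d$ eigenvalues that are at least 1. Then there is a projector $P'$ of rank at least $d$ with $P\preceq P'\preceq Z$.*

*Proof.* Work in $\mathrm{range}(Z)$, and put $q(u,v)=u^\top v-u^\top Z^+v$. For $U$ with orthonormal columns, $UU^\top\preceq Z$ is equivalent to $U^\top Z^+U\preceq I$. So the projector onto a subspace lies below $Z$ exactly when $q$ is nonnegative on that subspace.

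Hence $q$ is nonnegative on $N=\mathrm{range}(P)$ and on the span $E$ of the $d$ eigenvectors. Let $E'=\{e\in E:q(e,N)=0\}$. Then $q$ is nonnegative on $N+E'$.

A vector $e\in E'\cap N$ has $q(e,e)=0$, and so $q(e,E)=0$ by Cauchy–Schwarz on $E$. Therefore $E'$ is cut out of $E$ by at most $\dim N-\dim(E'\cap N)$ linear conditions. This gives $\dim(N+E')\ge d$. Let $P'$ project onto $N+E'$. ∎

*Proof of Proposition 1.* i) *Nested projectors.* Visit children before parents. Once the children of $T$ have projectors $P_S\preceq Z_S$, their sum is a projector with $P_T^-\preceq Z_T^-\preceq Z_T$. Lemma 3 gives $P_T^-\preceq P_T\preceq Z_T$ with $\mathrm{rank}\,P_T\ge|T|-k$. Thus $\mathrm{cost}(P)\le\mathrm{cost}(Z)$.

ii) *Local bases.* Let $U_T$ have $k$ columns: an orthonormal basis of $\mathrm{range}(I_T-P_T)$, followed by zero columns. For a child $S$, the relation $P_S\preceq P_T$ gives
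$$I_SU_T=U_SG_{ST},\qquad G_{ST}=U_S^\top U_T,\qquad \|G_{ST}\|\le1.$$
Fix $0<\delta<1$. Raise the singular values of $G_{ST}$ that are below $\delta$ to $\delta$, obtaining an invertible contraction $G'_{ST}$.

Define $U'_T$ from the bottom up. On each child $S$ it equals $U'_SG'_{ST}$, and its other rows are those of $U_T$. Rows of $U_S$ have norm at most 1, so each level adds at most $\delta$ to the error in a row. Hence $\|U'_T-U_T\|_F\le\sqrt n\,h\delta$.

iii) *Gluing.* The graph is a forest, so there are invertible $k\times k$ matrices $R_T$ with $R_S=G'_{ST}R_T$ on every edge. Then $U'_TR_T$ agrees with $U'_SR_S$ on each child $S$. Every sample lies in a smallest node, so these matrices are the restrictions of a single $n\times k$ matrix $H$.

For $T=s_p$, the residual of view $p$ is at most
$$\|\Phi_p-U'_TU_T^\top\Phi_p\|_F\le\|P_T\Phi_p\|_F+\sqrt n\,h\delta\,\|\Phi_p\|_F.$$
So $\sqrt{F(H)}\le\sqrt{\mathrm{cost}(P)}+h\delta\sqrt{n\sum_p\mathrm{Tr}A_p}$. Choose $\delta$ small enough, enlarge the column space to dimension $k$ if necessary, and orthonormalize. ∎

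### 3.3 Three Constructions of a Saturated Family

i) *Spectral construction.* The kernel of the fully observed block at $T$ is
$$L_T=\sum_{p:\,s_p\supseteq T}I_TA_pI_T.$$
Let $Q_T$ project onto its bottom $\max\{|T|-k,0\}$ eigenvectors in $\mathbb R^T$. Put
$$Z_T=\sum_{S\subseteq T}Q_S.\tag{3}$$

ii) *Scaled construction.* For $Y$ feasible in (2), put
$$Z_T=(k+1)Y_T.\tag{4}$$

iii) *Randomized construction.* For $Y$ feasible in (2), write $X_T=I_T-Y_T$ and $X_T^-=I_T-Y_T^-$, so that $0\preceq X_T\preceq X_T^-$. Generate Gaussian vectors from the bottom up by
$$r_T=X_T(X_T^-)^+r_T^-+\xi_T,\qquad r_T^-=\sum_{S\text{ child of }T}r_S.\tag{5}$$
The $\xi_T$ are independent, centered and Gaussian, with covariance $X_T-X_T(X_T^-)^+X_T\succeq0$. This process is a matrix analogue of the Brownian bridge.

Next take a centroid decomposition of the forest. That is, repeatedly delete from each component a node whose removal leaves pieces of at most half its size. Let $\mathcal K_c$ be the component from which $c$ is deleted. Each node lies in at most $\ell=\lfloor\log_2|\mathcal T|\rfloor+1$ of these components. Put
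$$\mathcal J_c=\{S\in\mathcal K_c:S\subseteq c\},\qquad b_c=\sum_{S\in\mathcal J_c}(r_S-r_S^-),\qquad W_T=\ell\sum_{c\subseteq T}b_cb_c^\top.$$
With $k$ independent copies $W^{(1)},\dots,W^{(k)}$ and $t=\sqrt{2\ln(8|\mathcal T|)}$, set
$$Z_T=96t^2\,Y_T+8\sum_{i=1}^k\frac{W_T^{(i)}}i.\tag{6}$$

All three families are monotone. For (6), this holds because $W_T-W_T^-=\ell\, b_Tb_T^\top$.

**Algorithm 1. Joint imputation and clustering on an acyclic pattern**

*Input:* $\{K_p^{(cc)}\}$, $\{s_p\}$, $\beta$, $k$, $\varepsilon$. *Output:* $H$ and $\{K_p\}$.

1. Build $\mathcal T$ and solve (2).
2. Form the families (3), (4) and (6), and keep the cheapest saturated one.
3. Compute $H$ by Proposition 1.
4. Complete the kernels by Lemma 1.

## 4 Approximation Analysis of the Proposed Algorithms

We count spectral decompositions and Gaussian samples as exact operations. The program (2) is bounded and strictly feasible, so a feasible point within $\varepsilon$ of optimal can be found in time polynomial in the input size and $\log(1/\varepsilon)$.

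**Theorem 1.** *For every acyclic pattern, all kernels and weights, every $k$ and every $\varepsilon>0$, Algorithm 1 runs in polynomial time. It returns a feasible point of (1) with objective at most $\alpha\cdot\mathrm{SDP}+\varepsilon\le\alpha\cdot\mathrm{OPT}+\varepsilon$. This always holds with*
$$\alpha=\min\{h,k+1\},$$
*and with probability at least $1/2$ it holds with*
$$\alpha=384t^2+32\ell^2(1+\ln k)=O(\log(2k)\log^2(2m)).$$

By Proposition 1, it suffices to show that the three families are saturated and to bound their costs. The error in solving (2) is absorbed into $\varepsilon$.

### 4.1 The Deterministic Bounds

Let $\tau_k(L)$ be the sum of all but the $k$ largest eigenvalues of $L$, and define
$$\mathrm{LOC}=\sum_{T\in\mathcal T}\tau_k(L_T).$$
The family (3) is saturated because $Z_T\succeq Q_T$. Its cost is $\sum_T\mathrm{Tr}(L_TQ_T)=\mathrm{LOC}$.

For $Y$ feasible in (2), Ky Fan's principle gives $\tau_k(L_T)\le\mathrm{Tr}(L_TY_T)$. The tree below $s_p$ has at most $h$ levels. By monotonicity, the matrices $Y_S$ on any one level sum to at most $Y_{s_p}$. Hence
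$$\mathrm{LOC}\le\sum_p\mathrm{Tr}\Big(A_p\sum_{S\subseteq s_p}Y_S\Big)\le h\cdot\mathrm{cost}(Y).\tag{7}$$

For (4), suppose that $|T|>k$. Since $Y_T\preceq I_T$ and $\mathrm{Tr}(I_T-Y_T)\le k$, the $k+1$ smallest eigenvalues of $Y_T$ sum to at least 1. The largest of them is therefore at least $1/(k+1)$. So (4) is saturated, and its cost is $(k+1)\,\mathrm{cost}(Y)$.

### 4.2 The Randomized Bound

**Lemma 4.** *For nodes $S\subseteq T$, $\ \mathbb E\,r_Tr_S^\top=X_TY_S$. For disjoint nodes, the vectors are independent.*

*Proof.* The vector $r_S$ depends only on the $\xi_R$ with $R\subseteq S$, which gives independence. We prove the identity by induction on $T$. Note that $X_T(X_T^-)^+X_T^-=X_T$.

If $S$ lies in the child $S'$ of $T$, then $\mathbb E\,r_T^-r_S^\top=X_{S'}Y_S=X_T^-Y_S$. By (5), $\mathbb E\,r_Tr_S^\top=X_TY_S$.

For $S=T$, the children are disjoint, so $r_T^-$ has covariance $Y_T^--(Y_T^-)^2=X_T^--(X_T^-)^2$. The first term of (5) then has covariance $X_T(X_T^-)^+X_T-X_T^2$. Adding the covariance of $\xi_T$ gives $X_T-X_T^2=X_TY_T$. ∎

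The next lemma adapts the dyadic argument of Rademacher and Menshov to the forest.

**Lemma 5.** *For every node $T$, $\ r_Tr_T^\top\preceq W_T$ and $\mathbb E\,W_T\preceq\ell^2Y_T$.*

*Proof.* For $S\subseteq T$, the path from $S$ to $T$ is a chain. A node $c$ is the first one deleted from this path exactly when $S\in\mathcal J_c$, $c\subseteq T$ and $T\in\mathcal K_c$. So the nodes contained in $T$ are partitioned into at most $\ell$ sets $\mathcal J_c$ with $c\subseteq T$. Since $r_T=\sum_{S\subseteq T}(r_S-r_S^-)$, it is the sum of the corresponding vectors $b_c$. Cauchy–Schwarz gives the first claim.

The set $\mathcal J_c$ is a subtree rooted at $c$. Let $\partial$ consist of the children of its members that lie outside it. These nodes are pairwise disjoint. Put $r'=\sum_{S\in\partial}r_S$ and $Y'=\sum_{S\in\partial}Y_S$, so that $b_c=r_c-r'$. Lemma 4 gives
$$\mathbb E\,r'r'^\top=Y'-Y'^2,\qquad \mathbb E\,r_cr'^\top=Y'-Y_cY'.$$
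Consequently
$$\mathbb E\,b_cb_c^\top=(Y_c-Y')-(Y_c-Y')^2\preceq Y_c-Y'=\sum_{S\in\mathcal J_c}(Y_S-Y_S^-).$$
Each $S$ belongs to at most $\ell$ sets $\mathcal J_c$, and $\sum_{S\subseteq T}(Y_S-Y_S^-)=Y_T$. Summing over $c\subseteq T$ gives the second claim. ∎

We use a standard consequence of Gordon's comparison inequality [15] and Gaussian concentration [16]. Let $D$ be a fixed matrix, and let $G$ be a standard Gaussian matrix with $\Delta$ columns. Each of the following fails with probability at most $e^{-t^2/2}$:
$$\|DG\|\le\|D\|_F+\|D\|(\sqrt\Delta+t),\qquad \min_{\|x\|=1}\|DGx\|\ge\|D\|_F-\|D\|(1+\sqrt\Delta+t).\tag{8}$$

**Lemma 6.** *The family (6) is saturated with probability at least $3/4$.*

*Proof.* Fix $T$ and drop it from the notation. Note that $t\ge2$. Call an eigenvalue of $Y$ *small* if it is below $\theta=1/(64t^2)$, and *large* otherwise. If at most $k$ eigenvalues are small, the term $96t^2Y$ suffices.

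Otherwise let $k+\Delta$ be the number of small eigenvalues, with $\Delta\ge1$, and let $\mu$ be their sum. Let $\nu$ be the sum of $1-\lambda$ over the large eigenvalues $\lambda$. The trace constraint in (2) gives $\mu\ge\Delta+\nu$. Also $\Delta\le\mu\le\theta(k+\Delta)$, so $\Delta\le k$.

Let $R=[r^{(1)},\dots,r^{(\Delta)}]$ collect $r_T$ from the first $\Delta$ copies. Lemma 5 and $1/i\ge1/\Delta\ge1/\mu$ give
$$Z\succeq96t^2Y+\frac8\mu RR^\top.\tag{9}$$
By Lemma 4, the columns of $R$ are independent with covariance $Y-Y^2$. In an eigenbasis of $Y$, the small and large rows of $R$ therefore have the form
$$R_s=D_sG_s,\qquad R_l=Y_l^{1/2}D_lG_l.$$
Here $G_s,G_l$ are standard Gaussian, $Y_l$ is the large part of $Y$, and
$$\|D_s\|\le\sqrt\theta,\quad \|D_s\|_F^2\ge(1-\theta)\mu,\quad \|D_l\|\le1,\quad \|D_l\|_F^2=\nu\le\mu.$$
We have $1+\sqrt\Delta+t\le2t\sqrt\mu$ and $2\sqrt\mu+t\le2t\sqrt\mu$. So by (8), except with probability $1/(4|\mathcal T|)$,
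$$\sigma_{\min}(R_s)\ge\big(\sqrt{1-\theta}-\tfrac14\big)\sqrt\mu\ge\tfrac12\sqrt\mu,\qquad \|D_lG_l\|\le2t\sqrt\mu.$$

Take $u=u_s+u_l$, with $u_s\in\mathrm{range}(R_s)$ and $u_l$ in the large eigenspace. Then
$$\|R^\top u\|^2\ge\tfrac12\|R_s^\top u_s\|^2-\|R_l^\top u_l\|^2\ge\tfrac\mu8\|u_s\|^2-4t^2\mu\,u_l^\top Yu_l.$$
By (9), $u^\top Zu\ge\|u_s\|^2+64t^2u_l^\top Yu_l\ge\|u\|^2$. These vectors $u$ form a space of dimension $\Delta+(|T|-k-\Delta)=|T|-k$. So $Z$ has at most $k$ eigenvalues below 1. A union bound over $T$ finishes the proof. ∎

By Lemma 5, the expected cost of (6) is at most $(96t^2+8\ell^2(1+\ln k))\,\mathrm{cost}(Y)$. With probability at least $3/4$, the cost is at most four times this bound. Together with Lemma 6, this completes the proof of Theorem 1. ∎

### 4.3 The Role of Acyclicity and the Gap of the Relaxation

The quantity $\mathrm{LOC}$ is defined for every pattern. It is small when each fully observed block separately has a good rank-$k$ fit.

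**Theorem 2.** *Fix a pattern and positive weights. If the pattern is acyclic, then $\mathrm{LOC}/h\le\mathrm{OPT}\le\mathrm{LOC}$ for all kernels and all $k$. Otherwise, no constant $C$ gives $\mathrm{OPT}\le C\cdot\mathrm{LOC}$ for all kernels, even for $k=1$.*

*Proof.* The first claim follows from Proposition 1 and (7). For the second, take an induced cycle or domino as in Section 2.3. Give each view one feature, and set all data outside this subgraph to zero. The nonzero part of each block defining $L_T$ is then a fully observed submatrix of the subgraph.

On a cycle, make one entry $-1$ and the others $1$. Every fully observed submatrix has one row or one column, so $\mathrm{LOC}=0$. In a rank-one matrix, the two alternating products around the cycle are equal. Some observed entry must therefore lose its sign, and $\mathrm{OPT}\ge1$.

On a domino, for $\omega\ge1$, use
$$\begin{pmatrix}\omega^2&\omega&*\\ \omega&0&\omega\\ *&\omega&-\omega^2\end{pmatrix}.$$
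Each fully observed $2\times2$ block becomes singular when the center is changed to $1$ or to $-1$. So $\mathrm{LOC}\le|\mathcal T|$. A rank-one fit with all errors below $\omega$ keeps the six nonzero signs. Its center would be positive by the upper block and negative by the lower block. Thus $\mathrm{OPT}\ge\omega^2$. ∎

**Proposition 2.** *For every $m$ there is a nested instance with $k=m2^m$ and $\mathrm{OPT}\ge(m/4)\,\mathrm{SDP}>0$.*

Hence no rounding of (2) can guarantee a factor $o(h)$ or $o(\log k)$.

*Proof.* Put $J=m-1$, $N=2^m$ and $\Delta_j=2^{J-j}$. Take $s_0\subset\dots\subset s_J$ with $|s_j|=k+jN+\Delta_j$. Identify $k$ coordinates of $s_0$ with $\mathbb R^m\otimes\mathbb R^N$. Define
$$v_J=e_m,\qquad v_j=(e_{j+1}+v_{j+1})/\sqrt2,\qquad E_j=\mathrm{span}(e_1,\dots,e_j,v_j)\otimes\mathbb R^N.$$
Let $A_j$ be $\omega$ times the projector onto the complement of $E_j$ in $\mathbb R^{s_j}$. Add $A=2^Je_me_m^\top\otimes I$ to $A_J$.

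With $\lambda_j=1/(2^j+1)$, put $Y_j=(\sum_{i\le j}e_ie_i^\top+\lambda_jv_jv_j^\top)\otimes I$. This family is monotone because $\lambda_j(1+1/\lambda_{j+1})/2=1$. Its traces are at least $jN+\Delta_j$, and its cost is at most $2^m$. So $\mathrm{SDP}\le2^m$.

By compactness, the limit of $\mathrm{OPT}$ as $\omega\to\infty$ is at least the minimum of $\mathrm{Tr}(AP_J)$ over nested projectors $P_j$ with range in $E_j$ and rank at least $jN+\Delta_j$. Such a range meets $v_j\otimes\mathbb R^N$ in dimension at least $\Delta_j$, and the Rayleigh quotient of $A$ there is $2^j$. So $P_JAP_J$ has at least $\Delta_j$ eigenvalues that are at least $2^j$. Its trace is at least
$$\Delta_0+\sum_{j=1}^J2^{j-1}\Delta_j=(m+1)2^{m-2}.$$
Take $\omega$ large. Then $\mathrm{SDP}>0$ by Theorem 1. ∎

### 4.4 Learning the Weights

In [1], $\beta$ also varies over the simplex. Rounding $\beta$ down to multiples of $\eta/m$ and renormalizing increases the objective by a factor of at most $(1-\eta)^{-2}$. For fixed $m$, a grid search therefore extends Theorem 1 to free weights, with this extra factor.

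With free weights, however, the optimum always lies between $\frac1m\min_p\tau_k(K_p^{(cc)})$ and $\min_p\tau_k(K_p^{(cc)})$. A single view is then within a factor $m$ of optimal. The hardness result below concerns given weights, such as the uniform weights with which [1] starts.

## 5 Hardness Results

**Theorem 3.** *Fix a constant $\kappa$ and take equal weights. Given rational incomplete kernels, $k$ and $v>0$, it is NP-hard to distinguish $\mathrm{OPT}\le v$ from $\mathrm{OPT}\ge2^{n^\kappa}v$ in each of these settings:*

*(a) There are three views, and every sample misses at most one.*

*(b) There are four views, one of them complete. Every sample has either all views, or the complete view and exactly one other.*

The incidence graph in (b) has no induced cycle of length six or more, so that pattern is β-acyclic. Our instances have entries of polynomial bit length but of very different magnitudes. We use these magnitudes to force an unknown block to be nearly diagonal, and then impose a rank condition on it.

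### 5.1 A Robust Diagonal Rank Problem

Exact rank minimization over free entries or a free diagonal is known to be hard [17], [18]. We need a quantitative version. We reduce from Partition [19]: given positive integers $\nu_1,\dots,\nu_g$, decide whether $\sum_j\pm\nu_j=0$ for some choice of signs.

**Lemma 7.** *From a Partition instance and an integer $\Gamma\ge1$, one can compute in polynomial time integers $q,r,B$ that do not depend on $\Gamma$, rational $q\times q$ matrices $C$ and $\Lambda$, and a rational $\zeta>0$. The matrix $\Lambda$ is diagonal with $0\prec\Lambda\preceq I$, and the following hold.*

*(i) On a yes-instance, some diagonal $G$ has $\|\Lambda G\|\le B$ and $\mathrm{rank}(C+G)\le r$.*

*(ii) On a no-instance, every real $G$ with $\|\Lambda G\|,\|G\Lambda\|\le2\Gamma$ has $\sigma_{r+1}(C+G)\ge\zeta$.*

*Proof.* i) *A bilinear system.* Put $B=5\sum_j\nu_j$. With unknowns $x_j,y_j,z_j,w_j$, define rows and columns of length $g+2$ by
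$$\rho_0=(\nu,0,0),\quad \rho_j=(e_j,-y_j,1),\quad \rho'_j=(w_je_j,0,-1),$$
$$\chi_0=(x,1,0)^\top,\quad \chi_j=(e_j,1,z_j)^\top.$$
Prescribe the products
$$\rho_0\chi_0=0,\quad \rho_j\chi_0=0,\quad \rho_j\chi_j=1,\quad \rho_j'\chi_j=0,\quad \rho_j'\chi_0=1.$$
These say that $\sum_j\nu_jx_j=0$, $x_j=y_j=z_j=w_j$ and $w_jx_j=1$. A yes-instance has an exact solution with values $\pm1$.

Conversely, suppose that all residuals are below $\eta=1/B$. Then $|x_j^2-1|<\eta+3\eta|x_j|$, and so $\big||x_j|-1\big|<3\eta$. It follows that
$$\Big|\sum_j\nu_j\,\mathrm{sign}(x_j)\Big|<\eta+3\eta\sum_j\nu_j<1,$$
and the instance is a yes-instance.

ii) *Moving the unknowns to the diagonal.* Stack the rows into $M_1$ and the columns into $M_2$. Let $M_3$ contain the prescribed products, with a new unknown in every other position. Pad
$$\begin{pmatrix}I_{g+2}&M_2\\M_1&M_3\end{pmatrix}$$
with zero columns to make it square. Each unknown occurs once. Calling the unknowns $\theta_1,\dots,\theta_N$, we can write the matrix as $M_0+P\,\mathrm{diag}(\theta)\,Q$ with integer $M_0,P,Q$. Define
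$$C_0+D(\theta)=\begin{pmatrix}\mathrm{diag}(\theta)&I&0\\I&0&-Q\\0&-P&M_0\end{pmatrix},\qquad D(\theta)=\mathrm{diag}(\theta_1,\dots,\theta_N,0,\dots,0).$$
Let $q$ be its size, and put $r=2N+g+2$.

The leading $2N\times2N$ block has determinant $\pm1$, and its Schur complement is $M_0+P\,\mathrm{diag}(\theta)Q$. So the leading $r\times r$ block has determinant $\pm1$, and its Schur complement is $M_3-M_1M_2$, padded with zeros.

On a yes-instance, the rank is therefore $r$ for some $\theta$ with $\|\theta\|_\infty\le B$. On a no-instance, for every $\theta$ some bordered minor of order $r+1$ has absolute value at least $1/B$. Such a minor is at most $\sigma_1^r\sigma_{r+1}$ in absolute value. Choose an integer $R\ge\|C_0\|+2\Gamma$, and put $\zeta=1/(2BR^r)$. On a no-instance,
$$\sigma_{r+1}(C_0+D(\theta))\ge2\zeta\quad\text{whenever }\|\theta\|_\infty\le2\Gamma.\tag{10}$$

iii) *Scaling.* Put $\delta=\zeta/(2q\Gamma)$. Define diagonal matrices $U$ and $\Lambda$ by $U_{ii}=\delta^i$, $\Lambda_{ii}=\delta^{2i}$ for $i\le N$, and $U_{ii}=\delta$, $\Lambda_{ii}=1$ for $i>N$. Let $C=U^{-1}C_0U^{-1}$. Claim (i) holds with $G=U^{-1}D(\theta)U^{-1}=\Lambda^{-1}D(\theta)$.

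Under the hypothesis of (ii),
$$|(UGU)_{ij}|\le2\Gamma\,\frac{U_{ii}U_{jj}}{\max\{\Lambda_{ii},\Lambda_{jj}\}}.$$
The fraction is $\delta^{|i-j|}$ if $i,j\le N$, and it is at most $\delta$ otherwise. So $UGU=D(\theta)+E$, where $\|\theta\|_\infty\le2\Gamma$ and $\|E\|\le2q\Gamma\delta=\zeta$. By (10), $\sigma_{r+1}(U(C+G)U)\ge\zeta$. Since $\|U\|\le1$, claim (ii) follows. ∎

Both reductions take $k=q+r$ and use the feature form of Lemma 1, dropping the common weight. The kernels are the Gram matrices of the displayed features. We show that yes-instances have $\mathrm{OPT}\le3qB^2$ and that no-instances have $\mathrm{OPT}\ge\Gamma^2$. The number $n$ of samples does not depend on $\Gamma$, so choosing $\Gamma^2\ge2^{n^\kappa}\cdot3qB^2$ proves Theorem 3.

Below, $O(\cdot)$ bounds spectral norms and hides factors polynomial in $\Gamma$, $\|\Lambda^{-1}\|$ and $\|C\|$. A sufficiently large integer $\omega$ thus has polynomial bit length. On a yes-instance, $G$ is the matrix from Lemma 7(i), and $G_\epsilon=G+\epsilon I$ is invertible for small $\epsilon>0$.

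### 5.2 Three Views

View 1 has two blocks of features, $1'$ and $1''$. The data are as follows, with sizes in parentheses.

| Samples | $1'$ ($q$) | $1''$ ($r$) | $2$ ($q$) | $3$ ($q$) |
|---|---|---|---|---|
| $a$ ($q$) | $0$ | $0$ | $\omega\Lambda$ | $0$ |
| $e$ ($r$) | $0$ | $\omega I$ | $0$ | $0$ |
| $b$ ($q$) | $0$ | $0$ | $\omega I$ | missing |
| $c$ ($q$) | $\omega\Lambda$ | $0$ | missing | $\omega I$ |
| $d$ ($q$) | missing | missing | $\omega^2I$ | $-\omega C$ |

*Yes-instances.* Factor $C+G=-JJ'$ with inner dimension $r$. Define a matrix $Z$ by
$$Z_b=(G_\epsilon\Lambda,\ 0,\ \omega I,\ G_\epsilon),\qquad Z_e=(0,\ \omega I,\ 0,\ \epsilon J'),$$
$$Z_a=\Lambda Z_b,\qquad Z_c=\omega G_\epsilon^{-1}Z_b,\qquad Z_d=\omega Z_b+(\omega/\epsilon)JZ_e.$$
Its rank is at most $q+r$. The observed blocks of $c$ are matched exactly. The errors on $e$ and $d$ are $\epsilon J'$ and $\omega\epsilon I$. The remaining errors are $G_\epsilon\Lambda$, $\Lambda G_\epsilon\Lambda$ and $\Lambda G_\epsilon$. Letting $\epsilon\to0$ gives $\mathrm{OPT}\le3qB^2$.

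*No-instances.* Suppose that $Z$ has rank at most $k$ and squared error at most $\Gamma^2$. Every observed block then has error of norm at most $\Gamma$. Put $G=Z_{b,3}$.

The submatrix on rows $(b,e)$ and columns $(2,1'')$ is $\omega I_k+O(1)$, so it is invertible. Hence the rows $b,e$ span the row space of $Z$. Solving for the rows $a$ on these columns gives
$$Z_a=(\Lambda+O(1/\omega))Z_b+O(1/\omega)Z_e.$$
On column block 3, this yields $\|\Lambda G\|\le\Gamma+O(1/\omega)(\|G\|+\Gamma)$. Since $\|G\|\le\|\Lambda^{-1}\|\,\|\Lambda G\|$, we obtain $\|\Lambda G\|\le2\Gamma$ for large $\omega$. In particular, $G=O(1)$.

The submatrix on rows $(c,e)$ and columns $(3,1'')$ is also $\omega I_k+O(1)$. In the same way,
$$Z_{\cdot,1'}=Z_{\cdot,3}(\Lambda+O(1/\omega))+Z_{\cdot,1''}\,O(1/\omega).$$
On the rows $b$, this yields $\|G\Lambda\|\le2\Gamma$.

Finally, consider $Z_{\cdot,3}-Z_{\cdot,2}Z_{b,2}^{-1}G$. It vanishes on the rows $b$. All its rows are therefore combinations of its $r$ rows $e$, and its rank is at most $r$. On the rows $d$ it equals $-\omega(C+G)+O(1)$. Hence $\sigma_{r+1}(C+G)=O(1/\omega)<\zeta$ for large $\omega$, contradicting Lemma 7(ii). This proves (a). ∎

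### 5.3 Four Views with a Complete Kernel

Let $\lambda=\min_i\Lambda_{ii}$. View 0 is complete, and the data are as follows.

| Samples | $0$ ($q$) | $1$ ($k$) | $2$ ($k$) | $3$ ($q$) |
|---|---|---|---|---|
| $a$ ($q$) | $0$ | $\omega\lambda(\Lambda^{-1},0)$ | $0$ | $\omega I$ |
| $b_1$ ($k$) | $0$ | $\omega I$ | missing | missing |
| $b_2$ ($k$) | $\omega\lambda(\Lambda^{-1},0)^\top$ | missing | $\omega I$ | missing |
| $b_3$ ($q$) | $-\omega\lambda C$ | missing | missing | $\omega^2I$ |

Call the fully observed submatrix on rows $(a,b_i)$ and columns $(0,i)$ *block $i$*.

*Yes-instances.* Change four parts of the data:
$$Z_{a,0}=\lambda G_\epsilon,\quad Z_{b_1,0}=(\Lambda G_\epsilon,0)^\top,\quad Z_{a,2}=(G_\epsilon\Lambda,0),\quad Z_{b_3,0}=-\omega\lambda(C-\epsilon I).$$
The Schur complements of $Z_{b_i,i}$ in the three blocks are $0$, $0$ and $\lambda(C+G)$. So each block has rank at most $k$.

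Since $Z_{a,0}$ is invertible, its Schur complement in block $i$ factors as $J_iJ_i'$ with inner dimension $r$. Fill the missing parts by
$$Z_{b_i,j}=Z_{b_i,0}Z_{a,0}^{-1}Z_{a,j}+J_iJ_j'.$$
The result has rank at most $q+r$. Its squared error tends to at most $3qB^2$ as $\epsilon\to0$.

*No-instances.* Suppose that $Z$ has rank at most $k$ and squared error at most $\Gamma^2$. Put $G=Z_{a,0}/\lambda$. For $i=1,2$, the $k\times k$ matrix $Z_{b_i,i}$ is invertible, so $\lambda G=Z_{a,i}Z_{b_i,i}^{-1}Z_{b_i,0}$. These two identities give
$$\Lambda G=\big((I,0)+O(1/\omega)\big)Z_{b_1,0},\qquad G\Lambda=Z_{a,2}\big((I,0)^\top+O(1/\omega)\big).$$
Both norms are at most $2\Gamma$ for large $\omega$.

The Schur complement of $Z_{b_3,3}$ in block 3 has rank at most $k-q=r$. It equals $\lambda(C+G)+O(1/\omega)$. This again contradicts Lemma 7(ii), and proves (b). ∎

## 6 Conclusion

For given kernel weights, the relaxed objective of MKKM-IK can be approximated with exactly $k$ columns on every γ-acyclic pattern, within $\min\{m,k+1\}$ or a polylogarithmic factor. These are precisely the patterns on which good fits of the fully observed blocks guarantee a good joint fit. With three views, even an exponential factor is NP-hard.

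Three questions remain. First, Theorem 2 classifies all patterns for the spectral bound, but we have not classified all cyclic patterns by computational complexity. Second, we do not know whether a stronger relaxation gives a constant factor on all acyclic patterns. Third, the hard instances are badly conditioned, so useful guarantees for cyclic patterns may still hold under a conditioning assumption.
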